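# A SIGN-REVERSED DERIVATIVE-FREE CONJUGATE GRADIENT METHOD FOR MONOTONE EQUATIONS WITH SYMMETRIC JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent and global convergence properties of the derivative-free projection method of Gao, Li, Cao, Yang and Bai do not depend on the sign of its conjugate parameter. We show that the convergence rate does. We multiply the parameter by a real number $c$, so that $c=1$ is the original method. We consider Lipschitz monotone equations near a solution where the map is continuously differentiable, the Jacobian is symmetric, a local error bound holds, and no trial steplength is the reciprocal of an eigenvalue. For $c=-1$ the method converges R-linearly, and a bounded number of iterations halves the error. For every other $c$, with the first spectral parameter of the method, the halving time is unbounded on a fixed positive definite linear system. For all $c$ we prove an $O(\log^2(1/\epsilon))$ iteration bound. If $c\ne-1$ and the backtracking factor is close enough to one, this bound is attained on the gradient of a strongly convex function of two variables.

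**Keywords.** Monotone equations; derivative-free projection method; conjugate parameter; linear convergence; lower bounds.

**AMS subject classifications.** 65H10; 65K05; 90C56.

## 1. Introduction

We consider the nonlinear system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. Systems with symmetric Jacobian include the optimality conditions of smooth convex minimization.

Solodov and Svaiter [1] solved (1.1) by searching along a direction $d_k$ for a point $z_k=x_k+\alpha_kd_k$, and then projecting $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$. Zhang and Zhou [2] used spectral gradient directions in this scheme. Li and Li [3] used conjugate gradient directions, with the line search

$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\,\|d_k\|^2. \tag{1.2}$$

Fang [4] adapted the RMIL direction of Rivaie et al. [5] to monotone equations. Gao et al. [6] combined (1.2) with a new RMIL-type parameter $\beta_k^N$ and with spectral parameters that guarantee descent.

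Linear rates are known for other line searches. Kimiaei, Shabani and Breuß [7] obtained one under a local error bound, for a large class of directions, with the factor $\|F(z_k)\|$ deleted from (1.2). Jin, Wang and Deng [8] clip this factor to an interval $[t_1,t_2]$; the contraction factor in their Theorem 4.2 becomes one when $t_1=0$. Yoon et al. [9] proved a linear rate for strongly monotone maps and $d_k=-F(x_k)$, with a test on $\|F(z_k)-F(x_k)\|$. These rates hold equally well without a conjugate term. For (1.2) itself, a linear rate is stated in [6, Theorem 3.2], but its hypothesis cannot hold along an infinite convergent run (Remark 3.1).

The spectral parameters of [6] compensate for $-\beta_k^N$ exactly as they do for $\beta_k^N$. It is therefore natural to ask whether the sign of $\beta_k^N$, or its presence at all, affects convergence. To answer this, we replace $\beta_k^N$ by $c\beta_k^N$ and keep (1.2). Our upper bounds concern Lipschitz maps that are $C^1$ near the solution. They require a local error bound and a symmetric Jacobian at the solution. They also require *nonresonance*, which means that no trial steplength is the reciprocal of an eigenvalue of that Jacobian. The main results are as follows.

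- For $c=-1$, the distance to the solution set contracts locally by a fixed factor every $2+\lceil\pi\sqrt{\kappa/2}\,\rceil$ iterations, where $\kappa$ is the condition number (Theorem 3.1). The initial steplength need not be small.
- For every $c$, a small error $r$ is halved within $O(\log(1/r))$ iterations. Hence accuracy $\epsilon$ takes $O(\log^2(1/\epsilon))$ iterations (Theorem 3.2).
- For every $c\neq-1$, with the first spectral parameter of [6], this halving time is attained on a positive definite linear system of order at most four (Theorem 4.1). If the backtracking factor is close enough to one, a single run on a strongly convex problem attains the $\log^2(1/\epsilon)$ bound (Theorem 4.2).

Thus the reversed parameter has a better worst-case order than both the original parameter and no conjugate term. We know of no earlier separation of this kind for these projection methods. Negative momentum is known to help gradient methods for games [10], where it counteracts rotation. The mechanism here is different. Rule (1.2) accepts projections of nearly zero length, and the reversed sign prevents long sequences of them.

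Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the slow examples.

## 2. Algorithm

Write $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. The conjugate parameter of [6] is

$$\beta_k^N=\frac{F_k^Ty_{k-1}}{D_k},\qquad D_k=\|d_{k-1}\|^2+t|d_{k-1}^Ty_{k-1}|. \tag{2.1}$$

For $c\in\mathbb R$ we define

$$d_0=-F_0,\qquad d_k=-\theta_kF_k+c\beta_k^Nd_{k-1}\quad(k\ge1), \tag{2.2}$$

where $\theta_k$ is one of

$$\theta_k^1=1+\frac{c^2(F_k^Ty_{k-1})^2\|d_{k-1}\|^2}{4\gamma D_k^2\|F_k\|^2},\qquad
\theta_k^2=1+\frac{c^2(F_k^Td_{k-1})^2\|y_{k-1}\|^2}{4\gamma D_k^2\|F_k\|^2}.$$

The choice $c=1$ gives the methods NA1 and NA2 of [6]. The choice $c=-1$ changes one sign in them, and $c=0$ gives $d_k=-F_k$.

**Algorithm 2.1.**

*Step 0.* Choose $x_0$, $c\in\mathbb R$, $s,\sigma,t>0$ and $\rho,\gamma\in(0,1)$. Put $S=\{s,\rho s,\rho^2s,\dots\}$ and $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise compute $d_k$ from (2.2).

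*Step 2.* Take the largest $\alpha_k\in S$ for which $z_k=x_k+\alpha_kd_k$ satisfies (1.2), or equivalently

$$F(z_k)^T(x_k-z_k)\ge\sigma\|F(z_k)\|\,\|x_k-z_k\|^2. \tag{2.3}$$

*Step 3.* If $F(z_k)=0$, stop. Otherwise put

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k), \tag{2.4}$$

increase $k$ by one, and return to Step 1.

A run that stops has found a solution. All estimates below refer to iterates that are actually generated.

**Lemma 2.1.** *Every direction satisfies $F_k^Td_k\le-(1-\gamma)\|F_k\|^2$. For $k\ge1$ and $\xi_k=\|y_{k-1}\|/\|d_{k-1}\|$,*

$$|\beta_k^N|\,\|d_{k-1}\|\le\xi_k\|F_k\|,\qquad 0\le\theta_k-1\le\frac{c^2\xi_k^2}{4\gamma}. \tag{2.5}$$

*Proof.* As in [6], apply $F_k^Tv\le\gamma\|F_k\|^2+\|v\|^2/(4\gamma)$. Take $v=c(F_k^Ty_{k-1})d_{k-1}/D_k$ for $\theta_k^1$, and $v=c(F_k^Td_{k-1})y_{k-1}/D_k$ for $\theta_k^2$. The bounds (2.5) follow from $D_k\ge\|d_{k-1}\|^2$. □

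## 3. Convergence analysis

**Assumption 3.1.** *The map $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and its zero set $\Omega$ is nonempty.*

Put $r_k=\operatorname{dist}(x_k,\Omega)$. The first lemma is the standard argument of [1, 6].

**Lemma 3.1.** *Under Assumption 3.1, the steplength $\alpha_k$ is bounded away from zero when $\|F_k\|$ is bounded. For $\bar x\in\Omega$,*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2. \tag{3.1}$$

*Every infinite run converges to some $x_\infty\in\Omega$, and $\|x_k-x_\infty\|\le2r_k$.*

*Proof.* The point $x_{k+1}$ is the projection of $x_k$ onto the half-space $\{x:F(z_k)^T(x-z_k)\le0\}$, which contains $\Omega$. This gives (3.1). By (2.3) and (2.4),

$$\sigma\alpha_k^2\|d_k\|^2\le\|x_{k+1}-x_k\|\le\alpha_k\|d_k\|.$$

Hence $\xi_k\le Ls$, and (2.5) gives $\|d_k\|\le C_0\|F_k\|$ for a constant $C_0$. A rejected steplength $\alpha\le s$ satisfies

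$$1-\gamma-L\alpha C_0^2<\sigma\alpha C_0^2(1+LsC_0)\|F_k\|,$$

which proves the lower bound on $\alpha_k$.

By (3.1), the iterates are bounded and $x_{k+1}-x_k\to0$. Therefore $d_k\to0$, and $F_k\to0$ by Lemma 2.1. Any accumulation point is thus a solution, and by (3.1) it is the limit. Finally, $\|x_k-x_\infty\|\le\|x_k-\bar x\|+\|x_\infty-\bar x\|\le2\|x_k-\bar x\|$ for all $\bar x\in\Omega$. □

**Assumption 3.2.** *The point $x^*\in\Omega$ has the following properties.*

1. *$F$ is $C^1$ near $x^*$, and $J=F'(x^*)$ is symmetric and nonzero.*
2. *For some $\varrho>0$, we have $\varrho\operatorname{dist}(x,\Omega)\le\|F(x)\|$ near $x^*$.*
3. *(Nonresonance.) $I-\alpha J$ is nonsingular for every $\alpha\in S$.*

By monotonicity, $J$ is positive semidefinite. Let $\kappa$ be the ratio of its largest eigenvalue to its smallest positive eigenvalue. For given $J$ and $\rho$, condition 3 excludes only countably many values of $s$.

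**Remark 3.1.** Theorem 3.2 of [6] uses $\varrho r_k\le\|F_k\|^2$ in place of condition 2. Since $\|F_k\|\le Lr_k$, that inequality forces $r_k=0$ or $r_k\ge\varrho/L^2$.

We now study steps of nearly zero length. Let $J$ be any square matrix, let $\alpha>0$ and $\|f\|=1$, and put

$$B=\alpha J,\qquad G=f-Bf,\qquad g=\|G\|.$$

We call $(f,\alpha)$ a *stall pair* for $J$ if $f^TG=0$ and $G\ne0$. For such a pair, define

$$\chi=-\frac{f^TBG}{g^2},\qquad R=\frac{f^TB(I-B)G+G^TBG}{2g^2}.$$

If $J$ is symmetric, then $f^TB=(f-G)^T$ and $f^TB(I-B)=G^TB$, so that

$$\chi=1,\qquad R=G^TBG/g^2. \tag{3.2}$$

The identity $\chi=1$ is what allows a single value of $c$ to work for all symmetric problems. With the same $\alpha$, set

$$U(x,z)=\alpha^{-1}F(z)^T(x-z),\qquad Q(x)=U(x,x-\alpha F(x)).$$

It is classical that the numerator $F_k^Ty_{k-1}$ nearly restarts a conjugate gradient method after a short step [11]. The next lemma computes the first-order effect that survives this restart.

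**Lemma 3.2.** *Let $(f,\alpha)$ be a stall pair for $J$, and let $M,h>0$. Suppose that $\|F'-J\|\le\eta$ on the ball of radius $2\alpha h$ about $x$, and that*

$$\|F(x)-hf\|\le\eta h,\qquad\|d+Mhf\|\le\eta h,\qquad\|z-x+\alpha hf\|\le\eta h.$$

*Obtain $x^+$ from $x,z$ by (2.4), and $d^+$ from $F(x^+),F(x),d$ by (2.2). Write $U=U(x,z)$. For small $\eta$,*

$$\|F(x^+)-F(x)\|+\|d^++F(x^+)\|=O(|U|/h), \tag{3.3}$$

$$\begin{aligned}Q(x^+)&=Q(x)-(2R+O(\eta))U,\\ U(x^+,x^++\alpha d^+)&=Q(x^+)-(c\chi/M+O(\eta))U.\end{aligned} \tag{3.4}$$

*The constants depend only on $J,f,\alpha,M$ and the parameters of the algorithm.*

*Proof.* We have $F(z)=h(G+O(\eta))$, so $U=O(\eta h^2)$. With $y=F(x^+)-F(x)$, formula (2.4) gives

$$x^+-x=-\frac{\alpha U}{hg^2}(G+O(\eta)),\qquad y=-\frac{U}{hg^2}(BG+O(\eta)). \tag{3.5}$$

Thus $F(x^+)^Ty=(\chi+O(\eta))U$, and the denominator in (2.1) is $M^2h^2(1+O(\eta))$. By (2.5), the spectral correction $(\theta-1)F(x^+)$ is $O(U^2/h^3)=O(\eta|U|/h)$. Therefore

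$$d^++F(x^+)=-\frac Uh\Big(\frac{c\chi}{M}f+O(\eta)\Big). \tag{3.6}$$

This proves (3.3).

Now let $p,p'=x+O(\eta h)$ and $q,q'=z+O(\eta h)$, and put $\Delta p=p'-p$ and $\Delta q=q'-q$. Then

$$\begin{aligned}\alpha\,(U(p',q')-U(p,q))&=(F(q')-F(q))^T(p'-q')+F(q)^T(\Delta p-\Delta q)\\&=h\big[(B^Tf-G)^T\Delta q+G^T\Delta p\big]+O(\eta h)(\|\Delta p\|+\|\Delta q\|).\end{aligned}$$

To compare $Q(x^+)$ with $Q(x)$, take $\Delta p=x^+-x$ and $\Delta q=\Delta p-\alpha y$. Up to $O(\eta\|\Delta p\|)$, the bracket equals $(f^TB(I-B)+G^TB)\Delta p$. So (3.5) gives the first formula in (3.4).

For the second formula, take $\Delta p=0$ and $\Delta q=\alpha(d^++F(x^+))$. Then use (3.6) and $(B^Tf-G)^Tf=1$. □

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold, and fix $m\ge3$. Consider a sequence of segments of consecutive iterates, taken from arbitrary runs and each renumbered $x_0,\dots,x_m$. Put $h=\|F_0\|$. Suppose that $x_0\to x^*$ and that $\|x_{i+1}-x_i\|=o(h)$ for $0\le i<m$.*

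*Then there is a stall pair $(f,\alpha)$ for $J$ with $R\ge1/\kappa$ such that the following holds along a subsequence, with $U_i=U(x_i,z_i)$ and $Q_i=Q(x_i)$. For $1\le i\le m-1$, we have $\alpha_i=\alpha$ and $U_i\ge(\sigma\alpha g+o(1))h^3$. For $1\le i\le m-2$,*

$$Q_{i+1}=Q_i-(2R+o(1))U_i,\qquad U_{i+1}=Q_{i+1}-(c+o(1))U_i. \tag{3.7}$$

*Proof.* By Lemma 3.1, we may assume that each $\alpha_i$ is constant along the sequence and that $F_0/h\to f$. Since $y_i=o(h)$, we have $F_i/h\to f$ for all $i$. Since $\|d_i\|\ge(1-\gamma)\|F_i\|$, (2.5) gives $d_i/h\to-f$ for $1\le i<m$.

For these $i$, we get $F(z_i)/h\to(I-\alpha_iJ)f$, which is nonzero by nonresonance. Also,

$$F(z_i)^T(x_i-z_i)=\|F(z_i)\|\,\|x_{i+1}-x_i\|=o(h^2).$$

Hence $\alpha_if^TJf=1$. These steplengths therefore have a common value $\alpha$, and $(f,\alpha)$ is a stall pair. The bound on $U_i$ follows from (2.3). Lemma 3.2 with $M=1$, together with (3.2), gives (3.7).

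Let $\bar x$ be a solution nearest to $x_0$. The error bound gives $F_0=J(x_0-\bar x)+o(h)$. So $f$, and hence $G$, lies in the range of $J$. Since $\alpha\ge1/\|J\|$, (3.2) yields $R\ge1/\kappa$. □

Eliminating $Q$ from (3.7), we obtain

$$U_{i+1}=(1-c-2R+o(1))U_i+(c+o(1))U_{i-1}\qquad(2\le i\le m-2). \tag{3.8}$$

For $c=-1$, the limiting recurrence is a discrete oscillator, whose nonzero solutions must change sign. The line search, however, keeps every $U_i$ positive.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $c=-1$, and put $m=2+\lceil\pi\sqrt{\kappa/2}\,\rceil$. There are a ball $V$ about $x^*$ and $\mu<1$ such that, in every run,*

$$r_{k+m}\le\mu r_k\qquad\text{whenever }x_k\in V.$$

*In particular, every run that converges to $x^*$ does so R-linearly.*

*Proof.* Suppose not. Then there are segments with $x_0\to x^*$ and $r_m/r_0\to1$. By (3.1) and the error bound, they satisfy the hypotheses of Lemma 3.3.

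Put $K=m-2\ge3$. Divide $(U_1,\dots,U_{m-1})$ by its largest entry, and pass to a subsequential limit $(v_0,\dots,v_K)$. This vector is nonnegative and nonzero. By (3.8),

$$v_{i+1}+v_{i-1}=2(1-R)v_i\qquad(1\le i\le K-1).$$

As in Sturm's comparison argument, multiply by $\sin(\pi i/K)$ and sum over $i$. This gives

$$2\Big(R-1+\cos\frac\pi K\Big)\sum_{i=1}^{K-1}v_i\sin\frac{\pi i}K+(v_0+v_K)\sin\frac\pi K=0.$$

Since $1-\cos(\pi/K)<\pi^2/(2K^2)\le1/\kappa\le R$, every $v_i$ has a positive coefficient. Thus $v=0$, a contradiction.

The last assertion follows because $r_k$ is nonincreasing and $\|x_k-x^*\|\le2r_k$ in such a run. □

**Corollary 3.1.** *Let $F$ be the Lipschitz gradient of a strongly convex $C^2$ function, or let $F(x)=Ax-b$ with $A\neq0$ symmetric positive semidefinite and $b$ in its range. Let $c=-1$. For all $s$ outside a countable set depending on $F$ and $\rho$, Algorithm 2.1 stops at a solution or converges R-linearly from every starting point.*

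*Proof.* In both cases $J$ is the same at all solutions, and conditions 1 and 2 of Assumption 3.2 hold there. Apply Lemma 3.1 and Theorem 3.1. □

The next theorem includes the original methods NA1 and NA2.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $c$ be arbitrary. There are a ball $V$ about $x^*$ and $C>0$ such that*

$$r_{k+j}\le r_k/2\qquad\text{whenever }x_k\in V\text{ and }j\ge C\log(1/r_k).$$

*A run that converges to $x^*$ therefore reaches $\|x_k-x^*\|\le\epsilon$ in $O(\log^2(1/\epsilon))$ iterations.*

*Proof.* Call step $i$ *short* if $\|x_{i+1}-x_i\|\le\epsilon_0\|F_i\|$. If $\epsilon_0$ and $V$ are small enough, then three consecutive short steps $i-1,i,i+1$ starting in $V$ imply $\alpha_{i+1}=\alpha_i$ and

$$U_i\ge\|F_i\|^4,\qquad Q_i-Q_{i+1}\ge U_i/\kappa,\qquad|Q_{i+1}|\le(1+|c|)(U_i+U_{i+1}). \tag{3.9}$$

Here $U$ and $Q$ are formed with the common steplength. Indeed, a sequence of counterexamples with $\epsilon_0\to0$ and $V$ shrinking to $x^*$ would contradict Lemma 3.3 with $m=3$.

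Let $x_k\in V$ and $r=r_k$. By (3.1), later iterates stay in $V$. As long as $r_i>r/2$, we have $\varrho r/2\le\|F_i\|\le Lr$. By (3.1) again, at most $4/(\epsilon_0\varrho)^2$ of these steps are not short. It remains to bound the length of a block of consecutive short steps.

Discard the first and last steps of the block. On the rest, (3.9) shows that $Q_i$ decreases by at least $\Delta=(\varrho r/2)^4/\kappa$ at each step, and that

$$Q_i-Q_{i+2}\ge\delta|Q_{i+1}|,\qquad\delta=\frac1{\kappa(1+|c|)}.$$

If $Q_{i+2}>0$, this gives $Q_i\ge(1+\delta)Q_{i+2}$. If $Q_i<0$, it gives $|Q_{i+2}|\ge(1+\delta)|Q_i|$. At most two indices have $|Q_i|<\Delta$, and all have $|Q_i|\le(1+Ls)L^2r^2$. So the block has length $O(\log(1/r))$. Summing over successive halvings proves the last assertion. □

## 4. Examples of slow convergence

In this section $\theta_k=\theta_k^1$. Multiplying $F$ by a positive constant and dividing $s$ by the same constant leaves the iterates unchanged. We may therefore normalize $s$.

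Let $F(x)=Ax$, let $(f,1)$ be a stall pair for $A$, and form $U$ and $Q$ with $\alpha=1$. Put $\hat c=c\chi$, which equals $c$ for symmetric $A$. Fix $M>0$ and $\Lambda>1$. A *profile* of length $N\ge2$ is a sequence $w_0,\dots,w_N$ such that

$$w_{i+1}=(1-\hat c-2R)w_i+\hat cw_{i-1},\qquad|w_i|\le\Lambda^N,$$

$$\min\{Mw_0,w_1,\dots,w_{N-1}\}\ge\sigma g+\Lambda^{-1}.$$

It is *terminal* if also $w_N\le\sigma g-\Lambda^{-1}$. The characteristic polynomial of the recurrence is $P(\lambda)=\lambda^2-(1-\hat c-2R)\lambda-\hat c$.

We use two constructions. Both are valid for all large $N$, with $\Lambda$ independent of $N$.

(a) If $P$ has a root $\lambda\in(0,1)$, then $w_i=\sigma g\lambda^{i-N+1/2}$ is a terminal profile. Such a root exists when $\hat c>0$ and $R>0$, because then $P(0)<0<P(1)=2R$.

(b) Suppose that

$$\hat c\le0,\qquad0<2R<(1-\sqrt{-\hat c}\,)^2. \tag{4.1}$$

Then $P$ has roots $\lambda_1>\lambda_2\ge0$. For a large constant $K$, the sequence $w_i=K^N(\lambda_1^{i+1}-\lambda_2^{i+1})$ is a profile, and it satisfies $w_1=(1-\hat c-2R)w_0$. If $\hat c<0$, then $K^N(\lambda_2^{i-N}-\lambda_1^{i-N})$ is a terminal profile. If $\hat c=0$, then (a) applies with $\lambda=1-2R$.

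**Lemma 4.1.** *Suppose that $1,1/M\in S$. There is $\delta>0$ such that, for small $h$ and $N\le\delta\log(1/h)$, we have $\Lambda^N\le h^{-1/8}$ and the following holds. Let $w$ be a profile of length $N$. Let the current point and direction, renumbered $x_0,d_0$, satisfy*

$$\|F_0\|=h,\qquad\|F_0-hf\|+\|d_0+Mhf\|\le h^{3/2}, \tag{4.2}$$

$$U(x_0,x_0+d_0/M)=Mw_0h^3,\qquad Q(x_0)=\big(w_1+(\hat c+2RM)w_0\big)h^3. \tag{4.3}$$

*Then $\alpha_0=1/M$, $\alpha_1=\dots=\alpha_{N-1}=1$, and*

$$\|F_i-F_0\|+\|d_i+F_0\|\le h^{7/4}\qquad(1\le i\le N). \tag{4.4}$$

*If $w$ is terminal, then $\alpha_N=\rho$.*

*Proof.* First suppose that $F_i=hf+O(h^{3/2})$, and consider a trial point $z=x_i-\tau hf+O(h^{3/2})$ with fixed $\tau>0$. The left side of (2.3) is $\tau(1-\tau)h^2+O(h^{5/2})$, and the right side is $O(h^3)$. So $\tau>1$ is rejected and $\tau=\rho$ is accepted. For $\tau=1$, the test reads

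$$U(x_i,z)\ge(\sigma g+O(h^{1/2}))h^3. \tag{4.5}$$

In particular, $\alpha_0=1/M$.

Put $U_0=Mw_0h^3$ and $U_i=U(x_i,x_i+d_i)$ for $i\ge1$. Without its error terms, (3.4) is a linear map of the pair $(Q,U)$. Applied once with the given $M$ and then repeatedly with $M=1$, it sends the values (4.3) to pairs with second entries $w_1h^3,w_2h^3,\dots$. Let $C_1\ge2$ bound the norms of these two linear maps. Choose $\delta$ so that $(C_1\Lambda)^N\le h^{-1/8}$.

Let $i<N$. Assume that steps $0,\dots,i$ have the stated steplengths, that (4.4) holds up to index $i$, and that $|U_l|\le(2+M)\Lambda^Nh^3$ for $l\le i$. Lemma 3.2 applies to each of these steps with $\eta=O(h^{1/2})$.

Summing (3.3) bounds the left side of (4.4) at index $i+1$ by $O(Nh^{15/8})\le h^{7/4}$. Each step adds an error $O(h^{1/2}\Lambda^N)$ to $(Q,U)/h^3$. Hence

$$U_{i+1}/h^3=w_{i+1}+O\big(h^{1/2}(C_1\Lambda)^N\big)=w_{i+1}+O(h^{3/8}),$$

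with constants independent of $i$. By (4.5), the steplength $1$ is accepted if $i+1<N$. It is rejected if $i+1=N$ and $w$ is terminal. This completes the induction. □

**Theorem 4.1.** *Let $c\ne-1$ and $\theta_k=\theta_k^1$, and let $s,\sigma,t,\rho,\gamma$ be arbitrary. There is a positive definite diagonal matrix $A$ of order at most four such that $F(x)=Ax$ satisfies Assumptions 3.1 and 3.2 and has the following property. For some $\delta'>0$, there are starting points $x_0\neq0$ arbitrarily close to $0$ with*

$$\|x_k\|>\|x_0\|/2\qquad\text{for all }k\le\delta'\log(1/\|x_0\|).$$

*Proof.* Normalize $s=1$ and take $M=1$.

(1) Let $c\le0$. Take $A=\operatorname{diag}(a,b)$ with $0<a<1<b<1/\rho$, which is nonresonant. The vector

$$f=(\sqrt{b-1},\sqrt{1-a})^T/\sqrt{b-a} \tag{4.6}$$

gives a stall pair $(f,1)$. Since $f$ and $G/g$ form an orthonormal basis, $R=\operatorname{tr}A-1=a+b-1$. Because $c\ne-1$, we can choose $a$ and $b-1$ so small that (4.1) holds.

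Take the first profile in (b), with $N=\lfloor\delta\log(1/h)\rfloor$. As $d_0=-F_0$, both equations in (4.3) reduce to $F_0^T(I-A)F_0=w_0h^3$. On the unit circle, the form $v^T(I-A)v$ has a simple zero at $f$. So there is a solution with $\|F_0\|=h$ and $F_0/h=f+O(h^{7/8})$. Lemma 4.1 gives $x_k=x_0+O(h^{7/4})$ for $k\le N$, as required.

(2) Let $c>0$. We arrange for the first step to land near a stall pair. Take $A=\operatorname{diag}(a_i)=\operatorname{diag}(\frac13,\frac23,\frac43,2)$ and $p_i=1-\frac32a_i(1-a_i)$, so that $p=(\frac23,\frac23,\frac53,4)$. For a positive vector $\omega\in\mathbb R^4$, put $v_i=\sqrt{\omega_i}$ and $u_i=p_iv_i$. The following expressions are linear in $\omega$:

$$\begin{aligned}
\ell_1&=2v^T(I-A)v-3\|(I-A)v\|^2=\tfrac13\omega_2-\omega_3-5\omega_4,\\
\ell_2&=u^T(I-A)u=\tfrac8{27}\omega_1+\tfrac4{27}\omega_2-\tfrac{25}{27}\omega_3-16\omega_4,\\
\ell_3&=u^T(u-v)=-\tfrac29\omega_1-\tfrac29\omega_2+\tfrac{10}9\omega_3+12\omega_4.
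\end{aligned}$$

They are linearly independent, and their common kernel is spanned by $\omega^*=(79,75,20,1)$. At $\omega^*$, the number $E=v^T(2A-I)u$ equals $200/3$.

Independence, the existence of a positive kernel vector, and the inequalities $E\ne0$ and $p_i>3/5$ all survive small changes of the $a_i$. We may therefore assume that $A$ is nonresonant. At $\omega^*$, the vector $f=u/\|u\|$ gives a stall pair $(f,1)$ with $R>0$.

Let $\omega$ be near $\omega^*$ with $\ell_1=0$, and start from $F_0=\varepsilon v$. Since $v^T(I-A)v>0$, the steplength $1$ is accepted for small $\varepsilon>0$. The coefficient of $F(z_0)$ in (2.4) is $3/2$. Hence

$$F_1=\varepsilon u,\qquad d_1=\varepsilon\big(-u-c\ell_3v/D+O(\ell_3^2)\big),\qquad D=\|v\|^2+t|v^T(u-v)|.$$

The function $D$ is smooth near $\omega^*$, because $v^T(u-v)=\ell_3-\|u-v\|^2\ne0$. From $U(x_1,x_1+d_1)=-(F_1+Ad_1)^Td_1$ we get

$$Q(x_1)=\varepsilon^2\ell_2,\qquad U(x_1,x_1+d_1)=\varepsilon^2\big(\ell_2-cE\ell_3/D+O(\ell_3^2)\big).$$

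So on $\{\ell_1=0\}$, the map $\omega\mapsto(Q,U)/\|F_1\|^2$ vanishes at $\omega^*$ and has a surjective derivative there.

Given small $h$, take the profile (a) with $N=\lfloor\delta\log(1/h)\rfloor$. By the implicit function theorem, there is $\omega=\omega^*+O(h^{7/8})$ such that, with $\varepsilon=h/\|u\|$, the pair $x_1,d_1$ satisfies (4.2) and (4.3). Lemma 4.1 gives $x_k=x_1+O(h^{7/4})$ for $1\le k\le N+1$. Since $\|x_1\|\ge\frac35\|x_0\|$, the theorem follows. □

We next make such stalls recur along a single run.

**Theorem 4.2.** *Let $c\ne-1$ and $\theta_k=\theta_k^1$. There is $\rho_0=\rho_0(c,\gamma,t)<1$ such that the following holds for all $\rho\in(\rho_0,1)$ and $s,\sigma>0$. There is a strongly convex $\phi\in C^2(\mathbb R^2)$ such that $F=\nabla\phi$ satisfies Assumptions 3.1 and 3.2 with $x^*=0$, and Algorithm 2.1 has an infinite run with*

$$\|x_k\|\ge C^{-1}\exp(-C\sqrt k)\qquad(k\ge0)$$

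*for some $C>0$. This run is not R-linearly convergent, and it needs $\Theta(\log^2(1/\epsilon))$ iterations to reach accuracy $\epsilon$.*

*Proof.* (1) *Choice of the Jacobian.* Normalize $s=1/\rho$, with $\rho>2/3$. Let $A=\operatorname{diag}(a,b)$, where $a+b=1/\rho$ and $0<a<1/\rho-1$. Then $a<\rho$ and $1<b<1/\rho$, so $A$ is nonresonant. For $f$ as in (4.6), we have $R=1/\rho-1$. We take $\rho$ so close to $1$ that (4.1) holds if $c\le0$. Terminal profiles then exist in all cases.

The Cayley–Hamilton theorem gives $A(I-\rho A)=\rho abI$, and hence $\|(I-\rho A)f\|^2=1-\rho-\rho^2ab$. For the map $x\mapsto Ax$, a step with residual $f$, direction $-f$ and steplength $\rho$ therefore produces the residual $\nu f$, where

$$\nu=1-\frac{\rho^2(1-\rho)ab}{1-\rho-\rho^2ab}.$$

As $a$ varies, $\nu$ ranges over $(1-\rho,1)$. By (2.2), the next direction is $-M(\nu)\nu f$, where

$$M(\nu)=1-c\zeta+\frac{c^2\zeta^2}{4\gamma},\qquad\zeta=\frac{1-\nu}{1+t(1-\nu)}. \tag{4.7}$$

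If $c\ne0$ and $\rho$ is close to $1$, we can choose $a$ so that $M:=M(\nu)=\rho^{\operatorname{sign}c}$ and $M'(\nu)\ne0$. If $c=0$, we take any admissible $a$, and $M=1$. In all cases $1,1/M\in S$.

(2) *From one stall to the next.* Call a residual and a direction $(\bar F,\bar d)$ an *exit at scale $h$* if

$$\|\bar F-hf\|+\|\bar d+hf\|\le2h^{7/4}$$

and the line search for $x\mapsto Ax$ selects $\rho$. The residual after this step is $h\nu f+O(h^{7/4})$. We replace it by $hv$, with $v$ near $\nu f$ to be chosen. Let $hd'$ be the direction that (2.2) computes from $hv,\bar F,\bar d$.

After division by $h^2$, the left sides of (4.3) for the new residual and direction are

$$\mathcal U=-(v+Ad'/M)^Td'/M,\qquad\mathcal Q=v^T(I-A)v.$$

These are smooth functions of $(v,\bar F/h,\bar d/h)$ near $(\nu f,f,-f)$, and both vanish at that point. Hold the last two arguments at $(f,-f)$. Along the ray $v=\nu'f$, we have $\mathcal Q=0$ and $\mathcal U=\nu'^2\tau(1-\tau)$, where $\tau=M(\nu')/M$. Across the ray, $\mathcal Q$ has a nonzero derivative. So for $c\ne0$, the derivative of $(\mathcal U,\mathcal Q)$ with respect to $v$ is invertible.

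Take a terminal profile of length $N=\lfloor\delta\log(1/h)\rfloor$, and consider the equation

$$\|v\|^{-3}(\mathcal U,\mathcal Q)=h\big(Mw_0,\;w_1+(c+2RM)w_0\big).$$

Its right side is $O(h^{7/8})$. For $c\neq0$, the implicit function theorem gives a solution $v=\nu f+O(h^{3/4})$. For $c=0$ the two components of the equation coincide, and we solve it on the circle $\|v\|=\nu$.

With $h'=h\|v\|<h$, the new residual and direction satisfy (4.2) and (4.3) at scale $h'$. Moreover, $\mathcal Q=O(h^{7/8})$ implies $v/\|v\|=f+O(h^{7/8})$, since we are in the plane. By Lemma 4.1, after $N$ further steps we reach an exit at scale $h'$.

For small $h_0$, the pair $(h_0f,-h_0f)$ is an exit at scale $h_0$, and it is an admissible start. Call its single step stage $0$. Repeating the construction gives stages $j=1,2,\dots$, each ending with the step from an exit at scale $h_j$. The scales satisfy

$$\nu/2\le h_{j+1}/h_j\le(1+\nu)/2, \tag{4.8}$$

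and stage $j+1$ has at least $\delta\log(1/h_j)$ steps. Let $e_j=O(h_j^{7/4})$ be the vector added to the residual at the end of stage $j$.

(3) *Realization by one function.* Put $\bar e_j=-\sum_{l\ge j}e_l=O(h_j^{7/4})$. For $k$ in stage $j$, define $x_k=A^{-1}(F_k-\bar e_j)$. Because $\bar e_{j+1}-\bar e_j=e_j$, every step of stage $j$, including the last, is a step of Algorithm 2.1 for the map $x\mapsto Ax+\bar e_j$.

All iterates and trial points of stage $j$, including the rejected ones, lie within $O(h_j^{3/2})$ of the points

$$X_{j,\tau}=h_j(A^{-1}f-\tau f),\qquad\tau\in\{0,\rho,1,\rho^{-1},\rho^{-2}\}.$$

Since $f$ is not an eigenvector of $A$, the five vectors $A^{-1}f-\tau f$ are nonzero and pairwise nonparallel. By (4.8), there is $\varepsilon>0$, independent of $h_0$, such that the closed balls with centers $X_{j,\tau}$ and radii $2\varepsilon h_j$ are disjoint and avoid $0$.

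Choose a smooth function $\psi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Define

$$\phi(x)=\frac12x^TAx+\sum_{j,\tau}\psi\Big(\frac{x-X_{j,\tau}}{\varepsilon h_j}\Big)\,\bar e_j^T(x-X_{j,\tau}).$$

The summands have disjoint supports. Those with index $j$ are supported where $\|x\|$ is comparable to $h_j$. They have gradient $O(h_j^{7/4})$ and Hessian $O(h_j^{3/4})$. Hence $\phi\in C^2$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=A$.

For small $h_0$, the function $\phi$ is strongly convex with Lipschitz gradient, and $\nabla\phi(x)=Ax+\bar e_j$ at every point used in stage $j$. So $\{x_k\}$ is a run of Algorithm 2.1 for $\nabla\phi$.

By (4.8), the length of stage $j$ is at least a constant multiple of $j$. If $k$ belongs to stage $j$, then $j=O(\sqrt k)$, while $\|x_k\|$ is at least a constant multiple of $(\nu/2)^j$. This proves the lower bound. The matching upper bound is Theorem 3.2. □

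**Remark 4.1.** For the values $c=1$, $\gamma=1/4$, $t=1$ used in [6], the proof works for every $\rho\in[0.76,1)$. Indeed, $1-\zeta+\zeta^2=\rho$ then has a simple root in $(0,0.4]$, and $\zeta$ in (4.7) ranges over $(0,\rho/(1+\rho))$. The value $\rho=0.7$ used in [6] is covered by Theorem 4.1, but not by this construction.

**Remark 4.2.** The number $m$ in Theorem 3.1 is asymptotically optimal. In part (1) of the proof of Theorem 4.1, take $c=-1$, $a$ small, and $b-1$ much smaller than $a$. Then $R\sim1/\kappa$. Put $\vartheta=\arccos(1-R)$. For large $K$ and $\Lambda$, the sequence $w_i=K\sin((i+1)\vartheta)$ is a profile of any length $2\le N<\pi/\vartheta$. The same argument gives $r_N/r_0\to1$ as $h\to0$, and $\pi/\vartheta\sim\pi\sqrt{\kappa/2}$ as $\kappa\to\infty$.

**Remark 4.3.** Symmetry cannot be dropped from the contraction estimate of Theorem 3.1. Take $c=-1$, $s=1$, $\rho=0.7$ and

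$$A=\begin{pmatrix}1&-1/8\\-1/2&1/10\end{pmatrix},\qquad f=\begin{pmatrix}1\\0\end{pmatrix}.$$

This matrix is nonresonant, and its symmetric part is positive definite. Here $\chi=1/4$ and $2R=1/8$, so (4.1) holds with $\hat c=-1/4$. The form $v^T(I-A)v$ has a simple zero at $f$ on the unit circle. The argument in part (1) of the proof of Theorem 4.1 therefore gives unbounded halving times.

## 5. Conclusion

On problems satisfying Assumptions 3.1 and 3.2, exactly one multiple of the conjugate parameter of NA1 guarantees a bounded local halving time, namely $-\beta_k^N$. For every other multiple, including the original one, the worst-case halving time grows logarithmically as the error tends to zero. If the backtracking factor is close enough to one, the corresponding worst-case iteration count is $\Theta(\log^2(1/\epsilon))$, compared with $O(\log(1/\epsilon))$ for the reversed sign.

These are worst-case statements, and we make no claim about typical numerical performance. We have not settled the resonant case, or whether Theorem 4.2 holds for every backtracking factor.
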